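# Random duality with hard constraints: sharp phase transitions over arbitrary sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study programs with Gaussian linear constraints over an arbitrary set $\mathcal X$. Random duality theory (RDT) evaluates the associated min-max problems to leading order. It can therefore show that a program is nearly feasible but, without convexity, not that it is feasible. We close this gap for inequality constraints and every $\mathcal X$.

First, the number of constraints at which exact feasibility is lost concentrates around its mean $\delta$ in a window of order $\sqrt\delta$. This holds for inequalities, equalities, general perceptron activations and their mixtures, with constants independent of $\mathcal X$ and of the dimension. Second, with $(1+\eta)\delta$ inequalities, every point violates a fraction $c\eta/\log(e+1/\eta)$ of them by at least $c\eta$. Both orders are optimal, and the approximate and exact capacities coincide. Third, for homogeneous inequalities the largest possible variance of the transition point is $(5+o(1))\delta$, attained by narrow circular cones.

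Combined with recent positive temperature formulas, these results determine the limiting capacities of the binary and spherical perceptrons at every margin and for general activations. They also show that any optimal margin of constant order has fluctuations $O(m^{-1/2})$.

**Index Terms: Random optimization/feasibility problems; Random duality theory; Sharp thresholds; Perceptrons.**

## 1 Introduction

Given a set $\mathcal X\subseteq\mathbb R^n$ and a function $f$, consider

$$
\min_{x\in\mathcal X} f(x)\qquad\text{subject to}\qquad Ax=\mathbf a,\quad Bx\le \mathbf b, \tag{1}
$$

where $A$ and $B$ have i.i.d. standard normal entries and $m$ rows in total. For convex programs, the typical behavior of (1) follows from Gordon's inequality and strong duality [2, 3], or from conic integral geometry [4, 5]. The latter also shows that feasibility over a convex cone is lost within a square-root window.

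Stojnic's fully lifted RDT [1] addresses nonconvex $f$ and $\mathcal X$. With inequalities only, it reads the capacity off the random primal

$$
V_m=\inf_{x\in\mathcal X}\ \max_{y\ge0,\ \|y\|\le1}y^T(Bx-\mathbf b)=\inf_{x\in\mathcal X}\|(Bx-\mathbf b)_+\|, \tag{2}
$$

which the random dual is meant to evaluate up to $o(\sqrt m)$. Even an exact formula for this leading order leaves half of the capacity question open. A positive value proves infeasibility. A zero value only gives a point with small violations, and in a nonconvex set there may be no solution near that point.

We prove that the missing half always holds. For bounded entries of $\mathbf b$ and any $\mathcal X$ on the unit sphere, there is a number $\delta$ such that, for $0<\eta\le1$,

$$
\begin{aligned}
m\le(1-\eta)\delta&\implies \mathbb P\big(\text{no }x\in\mathcal X\text{ has }Bx\le\mathbf b\big)\le Ce^{-c\eta^2\delta},\\
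m\ge(1+\eta)\delta&\implies \mathbb P\Big(V_m^2\le \frac{c\,\eta^3m}{\log(e+1/\eta)}\Big)\le e^{-c\eta^2m}.
\end{aligned}\tag{3}
$$

The constants depend on neither $n$ nor $\mathcal X$. Thus, if $V_m=o(\sqrt m)$ with probability at least $e^{-o(m)}$, then the first $(1-o(1))m$ constraints are exactly feasible with high probability. Theorems 1 and 2 prove (3) for a much wider class of constraints. Theorem 3 finds the widest possible window for $Bx\le0$.

Earlier nonconvex results on capacities concern particular sets. For the binary perceptron, Xu [7] and Nakajima and Sun [8] proved the existence of a sharp threshold sequence, the latter by extending Talagrand's estimates on adding one constraint [6]. Their window is $o(n)$, and they leave the convergence of the sequence open. The limit is known at zero margin through [9, 10]. Moment methods give precise results for symmetric constraints [11, 12]. OpenAI recently found the positive temperature free energies of the binary and spherical perceptrons [14, 15], as well as the capacity of the negative spherical perceptron (see the account in [16]). We are not aware of an unconditional determination of the binary capacity at general margins.

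The closest work on arbitrary sets is Altschuler's [13]. He proves that the $\ell_\infty$ margin has variance $O(1/\log m)$, asks for polynomial rates for large well-spread sets, and notes that thresholds in the margin and in the capacity are hard to compare. Lemma 7 gives that comparison. Corollary 3 gives fluctuations $O(m^{-1/2})$ whenever the margin is of constant order.

Two ideas in our proof are borrowed. Replacing an exceptional constraint by several typical ones goes back to Friedgut [18] and is used in [7]. Controlling a cover time through the martingale of its conditional means is a method of Aldous [17]. Other sources are credited where they are used. We neither use nor prove the fully lifted formula of [1].

## 2 Random linearly constrained programs

Fix an integer $K\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$. We write $\gamma$ for standard Gaussian measure and $\Phi$ for the normal distribution function. Standard concentration, contraction and isoperimetric inequalities can be found in [26].

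Let $\mathcal X$ be a nonempty analytic (for example, Borel) subset of $\{x\in\mathbb R^n:1/K\le\|x\|\le1\}$. All events below are then measurable after completion. For homogeneous constraints the norm condition costs nothing, since any Borel set not containing $0$ can be projected onto the sphere.

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors, with filtration $(\mathcal F_i)$. Constraint $i$ is

$$
x\in H_i=\{x: g_i^Tx\in U_i\},
$$

where $U_i\subseteq\mathbb R$ is a deterministic Borel set. We use three definitions.

- $U$ is *thick* if $U\cap[-K,K]$ has Lebesgue measure at least $1/K$, and $[-K,K]\setminus U$ contains an open interval of length $1/K$.
- $U$ is *solid* if it is thick and is a disjoint union of closed intervals, each of length at least $1/K$, with all finite endpoints in $[-K,K]$.
- The sequence $(U_i)$ is *regular* if each $U_i$ is thick or is a point $\{a_i\}$. If points occur, we require one among every $K$ consecutive indices, and $|a_i|\le K|a_j|$ for any two of them.

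The sequence is assumed regular throughout. Points and half-lines give (1), and $a_i\equiv0$ is allowed. Put

$$
q=1\ \text{ if all }U_i\text{ are half-lines},\qquad q=5\ \text{ otherwise}.
$$

For an integer $d\ge0$, let $T_d$ be the first $m$ at which every $x\in\mathcal X$ violates more than $d$ of the first $m$ constraints. Set

$$
\delta_d=\mathbb E T_d,\qquad T=T_0,\qquad \delta=\delta_0 .
$$

The first $m$ constraints are feasible exactly when $T>m$.

### 2.1 One constraint versus many

We say that some constraints *kill* $S\subseteq\mathcal X$ if no point of $S$ satisfies them all. For a standard Gaussian $g$, define

$$
w(S)=\mathbb E\sup_{x\in S}g^Tx,\qquad \pi_U(S)=\mathbb P\big(g^Tx\notin U\text{ for all }x\in S\big).
$$

**Lemma 1.** *Any $j\ge Cw(S)^2$ of the constraints kill $S$ with probability at least $1-e^{-cj}$.*

*Proof.* Each $U_i$ misses an open interval $J_i\subseteq[-K,K]$ of length $1/K$. The function $\varphi_i=\operatorname{dist}(\cdot,J_i^c)$ is $1$-Lipschitz, takes values in $[0,1]$ and vanishes on $U_i$. Also $\mathbb E\varphi_i(g^Tx)\ge c_0$ on $\mathcal X$. If $S$ survives, then

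$$
Y=\sup_{x\in S}\sum_i\big(\mathbb E\varphi_i(g^Tx)-\varphi_i(g_i^Tx)\big)\ge c_0j .
$$

Symmetrization and contraction give $\mathbb EY\le2\sqrt j\,w(S)\le c_0j/2$. The bounded differences inequality finishes the proof. ∎

Since $w(\mathcal X)\le\sqrt n$, every $T_d$ has finite moments.

The next lemma says that the projection of a wide set hits any given set of positive measure. Its proof evaluates $g$ at the maximizers of small independent components of $g$. A related splitting is used to find multiple peaks in [19].

**Lemma 2.** *If $U$ is thick, then $\pi_U(S)\le C\exp(-c\,w(S)^{2/5})$. If $U$ is a thick half-line, then $\pi_U(S)\le C\exp(-c\,w(S)^2)$.*

*Proof.* The second claim is Gaussian concentration of the supremum. For the first, pass to a finite subset with at least half the width, and call its width $w$. Put

$$
r=\Big(\frac{w}{64K}\Big)^{1/5},\qquad k=\lceil r^3\rceil,\qquad \theta=\frac1{16Kr}.
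$$

We may assume $r\ge K$. Then $2rk/w\le\theta$.

Take fresh independent Gaussian vectors $g_0,\dots,g_k$. For $1\le i\le k$, let $x_i$ maximize $g_i^Tx$ over the finite set. The point $x_i$ is independent of $g_l$ for $l\ne i$. Hence, outside an event of probability $2k(k+1)e^{-r^2/2}$,

$$
|g_l^Tx_i-w\mathbf 1_{l=i}|\le r\qquad(0\le l\le k,\ 1\le i\le k). \tag{4}
$$

Let $y$ be independent and uniform on $Q=[-2r,2r]^k$, so that $\|y\|\le w/2$. The vector

$$
g=\sqrt{1-\|y\|^2/w^2}\;g_0+\frac1w\sum_{l=1}^ky_lg_l
$$

is standard Gaussian, as one sees by conditioning on $y$.

Now condition instead on vectors $g_0,\dots,g_k$ satisfying (4), and write

$$
g^Tx_i=g_0^Tx_i+y_i+e_i(y).
$$

We have $e_i(0)=0$, and (4) gives $|\partial_le_i|\le2r/w$ on $Q$. So $e$ is $\theta$-Lipschitz and $|e_i|\le2r\theta$. The map $y\mapsto y+e(y)$ is therefore injective, has Jacobian at least $(1-\theta)^k$, and sends $Q$ into $(1+\theta)Q$.

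The interval $g_0^Tx_i+(1+\theta)[-2r,2r]$ contains $[-K,K]$. Its part outside $U$ has length at most $4r(1+\theta)-1/K=4r(1-3\theta)$. By a change of variables,

$$
\mathbb P_y\big(g^Tx_i\notin U\text{ for all }i\big)\le\Big(\frac{1-3\theta}{1-\theta}\Big)^k\le e^{-2\theta k}\le e^{-r^2/(8K)} .
$$

Adding the probability that (4) fails proves the claim. ∎

Equalities cannot be treated through the width, because one equality kills any finite set. For them we use a hypercontractive sampling argument in the spirit of [20].

**Lemma 3.** *Let $t\ge1$, and suppose $\pi_{U_i}(S)\ge e^{-t}$ for some $i$. Then any $\lceil Ct^q\rceil$ consecutive constraints kill $S$ with probability at least $1-e^{-t}$.*

*Proof.* If $U_i$ is thick, Lemma 2 gives $w(S)^2\le Ct^q$, and Lemma 1 applies.

Suppose $U_i=\{a\}$. Let $E=\{g:g^Tx\ne a\text{ for all }x\in S\}$ and $p=\gamma(E)\ge e^{-t}$. Take $j=\lceil K^2t^2\rceil+2$ of the equalities and write them as $Gx=\mathbf a$. Put $u_0=a\mathbf a/\|\mathbf a\|^2$, or $u_0=0$ if $\mathbf a=0$, in which case $a=0$ too. Regularity gives $\|u_0\|^2\le K^2/j\le t^{-2}$. Let

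$$
u=u_0+\sqrt{1-\|u_0\|^2}\,v,
$$

with $v$ uniform on the unit sphere of $\mathbf a^\perp$. Then $\|u\|=1$, and $Gx=\mathbf a$ implies $(G^Tu)^Tx=a$. So these equalities kill $S$ whenever $Y=\mathbb P_u(G^Tu\in E)$ is positive.

We have $\mathbb EY=p$. By Gaussian hypercontractivity, two $\rho$-correlated Gaussian vectors both lie in $E$ with probability at most $p^{2/(1+|\rho|)}\le p^2e^{2t|\rho|}$. With primes denoting independent copies,

$$
\frac{\mathbb EY^2}{p^2}\le\mathbb Ee^{2t|u^Tu'|}\le e^2\,\mathbb Ee^{2t|v^Tv'|}\le2e^2e^{2t^2/(j-1)}\le e^5 .
$$

Thus $\mathbb P(Y>0)\ge e^{-5}$. Any $\lceil Ct^3\rceil$ consecutive constraints contain $\lceil e^5t\rceil$ disjoint groups of $j$ equalities, and these groups are independent. ∎

### 2.2 The transition window

Let $T_d^{(i)}$ be the value of $T_d$ when $H_i$ is replaced by $\mathbb R^n$. Put $\Delta_i=T_d^{(i)}-T_d\ge0$. This vanishes on $\{T_d<i\}$.

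**Lemma 4.** *For all $d\ge0$, $i\ge1$ and $t\ge1$,*

$$
\mathbb P(\Delta_i>Ct^q\mid\mathcal F_{i-1})\le2e^{-t}\,\mathbf 1_{\{T_d\ge i\}} .
$$

*Proof.* Condition on $\mathcal F_{i-1}$, with $T_d\ge i$. For $m\ge i$, let $N_m(x)$ count the constraints among the first $m$, other than the $i$th, that $x$ violates. Put $S_m'=\{x\in\mathcal X:N_m(x)\le d\}$. Then $T_d\le m$ exactly when $\min_{\mathcal X}N_m\ge d$ and constraint $i$ kills $S_m'$. Define

$$
\tau=\min\Big\{m\ge i:\ \min_{\mathcal X}N_m\ge d\ \text{ and }\ \pi_{U_i}(S_m')\ge e^{-t}\Big\}.
$$

This is a stopping time for the rows other than $g_i$. It is finite because $\pi_{U_i}(\emptyset)=1$.

Condition on all those rows. If $\tau=i$, then $T_d\ge\tau$. Otherwise the definition of $\tau$ shows that $T_d\le\tau-1$ has conditional probability at most $e^{-t}$.

Every point of $S'_\tau$ has exactly $d$ violations, so one more removes it. By Lemma 3, $T_d^{(i)}\le\tau+\lceil Ct^q\rceil$ except with probability $e^{-t}$. The two bounds together prove the lemma. ∎

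**Theorem 1 (sharp transition).** *For every $\mathcal X$ and every regular sequence of constraints, $\operatorname{Var}T\le C\delta$. Moreover,*

$$
\mathbb P(T>m)\le\exp\Big(-c\,\frac{(m-\delta)^2}{m}\Big)\qquad(m\ge\delta), \tag{5}
$$

$$
\mathbb P(T\le m)\le C\exp\Big(-c\min\Big\{\frac{(\delta-m)^2}{\delta},\,(\delta-m)^{1/q}\Big\}\Big)\qquad(m\le\delta). \tag{6}
$$

*The same bounds hold for $T_d$ and $\delta_d$, with constants independent of $d$.*

*Proof.* We suppress $d$. Let

$$
M_i=\mathbb E[T\mid\mathcal F_i],\qquad D_i=\mathbb E[\Delta_i\mid\mathcal F_i],\qquad \bar D_i=\mathbb E[D_i\mid\mathcal F_{i-1}].
$$

Since $T^{(i)}$ does not depend on $g_i$, we have $M_i-M_{i-1}=\bar D_i-D_i$. Lemma 4 and Jensen's inequality bound the conditional $p$th moment of $D_i$ by $(Cp^q)^p$ for $p\ge1$. Hence

$$
\mathbb E\big[\exp(cD_i^{1/q})\mid\mathcal F_{i-1}\big]\le C. \tag{7}
$$

Also $D_i=0$ on $\{T<i\}$. Orthogonality of the increments gives $\operatorname{Var}T\le C\sum_i\mathbb P(T\ge i)=C\delta$.

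For $z\ge0$ one has $e^{-z}\le1-z+z^2/2$. Therefore $\mathbb E[e^{\lambda(\bar D_i-D_i)}\mid\mathcal F_{i-1}]\le e^{C\lambda^2}$ for all $\lambda\ge0$. On $\{T>m\}$ we have $M_m>m$, so the Chernoff bound gives (5).

For (6), put $t=\delta-m$. We may assume $t\ge\sqrt\delta\ge1$. On $\{T\le m\}$ we have $M_m=T\le m$, so $\sum_{i\le m}(D_i-\bar D_i)\ge t$. Take $\lambda=c_1\min\{t/\delta,t^{1/q-1}\}$ with $c_1$ small. Then $\lambda(D_i\wedge t)\le c_1D_i^{1/q}$, and (7) gives

$$
\mathbb E\big[e^{\lambda(D_i\wedge t-\bar D_i)}\mid\mathcal F_{i-1}\big]\le e^{C\lambda^2}.
$$

Treating separately the event that some $D_i$ exceeds $t$, we obtain

$$
\mathbb P(T\le m)\le e^{-\lambda t+C\lambda^2m}+Cm\,e^{-ct^{1/q}} .
$$

Since $m\le\delta\le t^2$, this proves (6). ∎

### 2.3 Approximate versus exact feasibility

A program can be relaxed by discarding a few constraints of one's choice, or by slightly enlarging all of them. We bound the effect of each relaxation on $\delta$.

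**Lemma 5.** *For $d\ge1$, one has $\delta_d-\delta_{d-1}\le C\log^q(e+\delta_{d-1}/d)$.*

*Proof.* Note that $T_d>T_{d-1}$. At time $T_d-1$ some point has at most $d$ violations. That point already has at least $d$ at time $T_{d-1}$, so it has exactly $d$. Erasing any one of those constraints gives $T_{d-1}^{(i)}\ge T_d$. Lemma 4 therefore yields

$$
d\;\mathbb P(T_d-T_{d-1}>Ct^q)\le\sum_i\mathbb P\big(T^{(i)}_{d-1}-T_{d-1}>Ct^q\big)\le2e^{-t}\delta_{d-1}.
$$

Integrate this tail bound. ∎

For solid $U$, let $h$ be the signed distance to $\partial U$, positive outside $U$. Put

$$
\ell=\frac1{4K},\qquad U^s=\{h\le s\},\qquad U^\circ=\{h<-\ell\}.
$$

If $U$ is not solid, we leave it unchanged and set $U^s=U$. For $0<s<\ell/2$, replacing solid sets by $U^s$ or $U^\circ$ preserves regularity, with $2K$ in place of $K$. Half-lines remain half-lines.

The next proof adapts Nazarov's estimate of Gaussian perimeters [21] to a nonconvex set.

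**Lemma 6.** *For solid $U$, nonempty $S$ and $0<s<\ell/2$,*

$$
cs\,\pi_U(S)\le\pi_U(S)-\pi_{U^s}(S)\le Cs\,\pi_{U^\circ}(S).
$$

*Proof.* Consider the set of $g$ for which some $x\in S$ has $g^Tx\in U$. Its measure is $\Phi(z)$ with $z\ge-C$. Every $g$ in its open $s$-neighborhood has $g^Tx\in U^s$ for some $x\in S$. Gaussian isoperimetry bounds the middle expression below by $\Phi(z+s)-\Phi(z)\ge cs(1-\Phi(z))$. This is the lower bound.

For the upper bound, let $F(g)=\inf_{x\in S}h(g^Tx)$. The middle expression is at most $\mathbb P(0\le F\le s)$, and $\pi_{U^\circ}(S)=\mathbb P(F\ge-\ell)$.

Suppose first that $S$ is finite. Then $F$ is piecewise affine, with $1/K\le\|\nabla F\|\le1$ almost everywhere. By the coarea formula, the density of $F$ at $\sigma$ is at most $K$ times the Gaussian surface area of $\{F=\sigma\}$.

Let $|\sigma|<\ell/2$. Partition $\{F=\sigma\}$ into finitely many pieces, each lying in a hyperplane $g^Tx=z$ with $x\in S$ and $h(z)=\sigma$. On one side of that hyperplane is an open slab of width at least $3\ell$ on which $F<\sigma$. Let $\nu$ be the unit normal pointing into the slab.

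For $y$ in the piece and $0<\tau<\ell/2$, the closed ball of radius $\tau$ around $y+\tau\nu$ lies in the slab, except for $y$ itself. So $y$ is the unique nearest point of $\{F\ge\sigma\}$ to $y+\tau\nu$. The prisms formed by the points $y+\tau\nu$ over different pieces are therefore disjoint.

These prisms lie in $\{F>-\ell\}$, because $F$ is $1$-Lipschitz. Since $|y^T\nu|\le K(K+1)$, the Gaussian density at $y+\tau\nu$ is at least $c$ times that at $y$. Hence the surface area, and with it the density of $F$ on $(-\ell/2,\ell/2)$, is at most $C\,\mathbb P(F>-\ell)$.

For general $S$, take finite subsets increasing to a dense subset, so that $F_k\downarrow F$. For small $\varepsilon>0$,

$$
\mathbb P(0\le F\le s)\le\liminf_k\mathbb P(-\varepsilon<F_k<s+\varepsilon)\le C(s+2\varepsilon)\,\mathbb P(F\ge-\ell).
$$

Let $\varepsilon\to0$. ∎

Write $T(s)$ and $\delta(s)$ for $T$ and $\delta$ computed with the sets $U_i^s$.

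**Lemma 7.** *For $0<s<\ell/2$, one has $\delta(s)-\delta\le Cs\,\delta(s)$. If all $U_i$ equal one solid set, then also $\delta(s)-\delta\ge cs\,\delta(s)$.*

*Proof.* Let $T^{[i]}$ be the value of $T$ when only the first $i$ constraints are relaxed. Then $T^{[0]}=T$ and $T^{[i]}\uparrow T(s)$. Fix $i$ with $U_i$ solid. Let $S'_m$ be the set of solutions to the first $m$ constraints of this hybrid sequence, omitting the $i$th. Then

$$
\mathbb ET^{[i]}-\mathbb ET^{[i-1]}=\sum_{m\ge i}\mathbb E\Big[\mathbf 1_{\{S_m'\ne\emptyset\}}\big(\pi_{U_i}(S_m')-\pi_{U_i^s}(S_m')\big)\Big]. \tag{8}
$$

If a set $U$ is placed in position $i$ of the hybrid sequence, then

$$
\sum_{m\ge i}\mathbb E\big[\mathbf 1_{\{S'_m\ne\emptyset\}}\pi_U(S'_m)\big]=\mathbb E\Delta_i .
$$

For $U=U_i^\circ$, Lemma 4 bounds this by $C\,\mathbb P(T(s)\ge i)$. If all the $U_j$ are equal and $U=U_i$, it equals $\mathbb P(T(s)\ge i)$, because erasing constraint $i$ only delays an i.i.d. sequence by one step. Apply Lemma 6 in (8) and sum over $i$. ∎

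**Theorem 2 (no near-solutions above the threshold).** *Let $0<\eta\le1$ and $m\ge(1+\eta)\delta$. With probability at least $1-e^{-c\eta^2m}$, every $x\in\mathcal X$ satisfies*

$$
\#\{i\le m:\ g_i^Tx\notin U_i^{c\eta}\}>\frac{c\,\eta\,m}{\log^q(e+1/\eta)} .
$$

*Proof.* We have $\delta\le(1-\eta/2)m$. For $s=c\eta$ with $c$ small, Lemma 7 gives $\delta(s)\le(1-\eta/3)m$. From now on we work with the sets $U_i^s$.

Put $\varepsilon=c\eta/\log^q(e+1/\eta)$ and $d=\lfloor\varepsilon m\rfloor$. As long as $\delta_{l-1}\le m$, Lemma 5 gives $\delta_l-\delta_{l-1}\le C\log^q(e+m/l)$. For $c$ small,

$$
\sum_{l\le d}C\log^q(e+m/l)\le C'\varepsilon m\log^q(e+1/\varepsilon)\le\eta m/12 .
$$

By induction on $l$, we get $\delta_d\le(1-\eta/4)m$. Now (5) gives $\mathbb P(T_d>m)\le e^{-c\eta^2m}$. ∎

For half-lines, (6) and Theorem 2 give (3).

Neither order in Theorem 2 can be improved in that case. Take $2^N$ orthonormal vectors and $U_i=(-\infty,0]$. All the values $g_i^Tx$ are then independent, and $\delta=N+O(1)$. Fix a small $\eta$ and let $m\sim(1+\eta)N\to\infty$. With high probability some point has every $g_i^Tx\le C\eta$, and some point violates at most $C\eta m/\log(1/\eta)$ constraints.

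### 2.4 The widest transition

For $Bx\le0$ we can find the best constant in Theorem 1. We need a dimension-free robust form of the Ehrhard–Borell inequality. Its proof follows Borell's computation [22] and its stochastic interpretation by van Handel [23]; see also [24].

**Lemma 8.** *Let $u_1,u_2>0$ with $u_1^2+u_2^2=1$, and let $z_3<u_1z_1+u_2z_2$. There is $\varepsilon_0>0$, depending only on these numbers, such that in every dimension*

$$
\mathbb P\big(g_1\in E_1,\ g_2\in E_2,\ u_1g_1+u_2g_2\notin E_3\big)\ge\varepsilon_0
$$

*whenever $\gamma(E_1)\ge\Phi(z_1)$, $\gamma(E_2)\ge\Phi(z_2)$ and $\gamma(E_3)\le\Phi(z_3)$.*

*Proof.* Take $M$ large and $M'=2M/\min(u_1,u_2)$. For $l=1,2$, let $f_l$ equal $\Phi(M)$ on $E_l$ and $\Phi(-M')$ elsewhere. Let $f_3$ equal $\Phi(M')$ on $E_3$ and $\Phi(-M)$ elsewhere.

Let $W_1,W_2$ be independent Brownian motions with $W_l(1)=g_l$, and put $W_3=u_1W_1+u_2W_2$. With $\mathbb E_t$ denoting conditional expectation given time $t$, define

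$$
X_l(t)=\Phi^{-1}\big(\mathbb E_tf_l(W_l(1))\big),\qquad L=u_1X_1+u_2X_2-X_3 .
$$

Then $|X_l|\le M'$. For $M$ large, $L(0)\ge\varepsilon:=(u_1z_1+u_2z_2-z_3)/2$. By the choice of $M'$, the inequality $L(1)>0$ holds only on the event in the statement.

Since $\Phi(X_l)$ is a martingale, $dX_l=\sigma_l^TdW_l+\frac12X_l\|\sigma_l\|^2dt$ for some process $\sigma_l$. Consequently

$$
dL=\sum_{l=1}^2u_l(\sigma_l-\sigma_3)^T\Big(dW_l+\tfrac12X_l(\sigma_l+\sigma_3)\,dt\Big)+\tfrac12L\|\sigma_3\|^2dt. \tag{9}
$$

Boundedness of $\Phi(X_l)$ gives $\mathbb E_\tau\int_\tau^1\|\sigma_l\|^2dt\le\Phi'(M')^{-2}$ at every stopping time $\tau$. So the martingale

$$
-\tfrac12\sum_{l=1}^2\int X_l(\sigma_l+\sigma_3)^TdW_l
$$

has BMO norm bounded in terms of $M'$. The stochastic exponential of a continuous BMO martingale is a true martingale bounded in $L^p$, where $p>1$ and the bound depend only on the BMO norm [25, Theorems 2.3 and 3.1].

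Use this exponential as the density of a measure $\mathbb Q$. By Girsanov's theorem and (9), $L$ stopped at zero is a bounded $\mathbb Q$-submartingale. Hence $\mathbb Q(L(1)>0)\ge\varepsilon/(3M')$. Hölder's inequality transfers a positive lower bound to $\mathbb P$. ∎

**Theorem 3.** *Let all $U_i=(-\infty,0]$. Uniformly over $n$ and $\mathcal X$,*

$$
\operatorname{Var}T\le(5+o(1))\,\delta\qquad(\delta\to\infty).
$$

*The constant $5$ is approached by circular cones.*

*Proof.* Write $R(S)$ for the value of $\delta$ when $\mathcal X=S$, with $R(\emptyset)=0$. For nonempty $S$, put

$$
D_S(g)=R(S)-R\big(S\cap\{x:g^Tx\le0\}\big).
$$

This is the variable $D_1$ in the proof of Theorem 1. So $D_S\ge0$, $\mathbb ED_S=1$ and $\mathbb Ee^{cD_S}\le C$.

With $S_i=\mathcal X\cap H_1\cap\dots\cap H_i$, the martingale decomposition reads $\operatorname{Var}T=\mathbb E\sum_{i<T}\operatorname{Var}D_{S_i}$. For any $L$, the expected number of $i<T$ with $R(S_i)\le L$ is at most $L$. It therefore suffices to prove $\limsup\mathbb ED_S^2\le6$ as $R=R(S)\to\infty$. Take such a sequence of sets, start the process from $S$, and write $D=D_S$.

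*Step 1: the costs of two constraints add.* Let $k=\lfloor R/2\rfloor$ and $T'=\max(T,k)$. By (6), $\|T'-T\|_{L^2}\to0$. The variable $T'$ is symmetric in $g_1,\dots,g_k$ and has variance at most $CR$. Its $\binom k2$ second-order Hoeffding components in these rows are orthogonal and have equal norms. Therefore

$$
\mathbb E[T'\mid g_1,g_2]-\mathbb E[T'\mid g_1]-\mathbb E[T'\mid g_2]+\mathbb ET'\to0\quad\text{in }L^2 .
$$

Up to errors vanishing in $L^2$, the four expectations are $2+R(S_2)$, $R+1-D(g_1)$, $R+1-D(g_2)$ and $R$. Hence $R-R(S_2)=D(g_1)+D(g_2)+o_{L^2}(1)$.

The first two constraints imply each of their nonnegative combinations. So, for $u_1,u_2>0$ with $u_1^2+u_2^2=1$,

$$
D(u_1g_1+u_2g_2)\le D(g_1)+D(g_2)+o_{L^2}(1). \tag{10}
$$

*Step 2: reduction to one dimension.* Along a subsequence, $D$ converges in law and in moments to $\phi(Z)$. Here $Z$ is standard normal, and $\phi\ge0$ is nondecreasing and left-continuous.

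Fix $z=(z_1,z_2)$ with positive entries, and let $u=z/\|z\|$. Define

$$
E_l=\{D<\phi(z_l)+\varepsilon\}\quad(l=1,2),\qquad E_3=\{D\le\phi(z_1)+\phi(z_2)+3\varepsilon\}.
$$

Then $\liminf\gamma(E_l)\ge\Phi(z_l)$ for $l=1,2$. By (10), the probability in Lemma 8 tends to zero. That lemma forces $\liminf\gamma(E_3)\ge\Phi(\|z\|)$. Letting $\varepsilon\to0$ gives $\phi(\|z\|)\le\phi(z_1)+\phi(z_2)$. In other words, $\psi(y)=\phi(\sqrt y)$ is subadditive on $(0,\infty)$.

*Step 3: the extremal cost.* This step is a dual form of the fact that decreasing densities pack perfectly into bins [27].

Let $\Psi(v)=\int_0^v\psi$. Integrating $\psi(v)\le\psi(x)+\psi(v-x)$ gives $v\psi(v)\le2\Psi(v)$. So $\Psi(v)/v^2$ is nonincreasing, and

$$
\int_0^v\psi(x)\,dx\ge\frac{\psi(y)}y\int_0^vx\,dx\qquad(0<v\le y).
$$

The density of $Z^2$ is decreasing. Its restriction to $(0,t^2]$ is thus a mixture of indicators of intervals $(0,v]$ with $v\le t^2$. It follows that, for $t>0$ and $y\ge t^2$,

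$$
\mathbb E[\phi(Z);\,0<Z\le t]\ge\frac{\psi(y)}y\,\mathbb E[Z^2;\,0<Z\le t]. \tag{11}
$$

Let $\phi_*(z)=2z_+^2$. We claim that

$$
\mathbb E[\phi(Z);Z>t]\le\mathbb E[\phi_*(Z);Z>t]\qquad\text{for all }t.
$$

Both $\phi(Z)$ and $\phi_*(Z)$ have mean one, which settles $t\le0$. For $t>0$, the claim is immediate if $\psi(y)\le2y$ for all $y\ge t^2$. Otherwise it follows from (11) and the equality of the means.

Since $\phi+\phi_*$ is nonnegative and nondecreasing, the claim gives $\mathbb E(\phi-\phi_*)(\phi+\phi_*)\le0$. Thus $\mathbb E\phi^2\le\mathbb E\phi_*^2=6$.

*Step 4: sharpness.* Take the unit vectors $(x_1,x')$ with $\|x'\|\le\sqrt{\rho/n}\,x_1$. Fix $\rho$ and $m$, and let $n\to\infty$. The last $n-1$ columns of $B/\sqrt n$ form a matrix whose singular values tend to $1$. So feasibility becomes $\sum_{i\le m}(Z_i)_+^2\le\rho$, where $(Z_i)$ is the first column of $B$.

Hence $T$ converges in law to the time at which this sum first exceeds $\rho$. Its moments converge too, by Lemma 1, since the widths stay bounded. The summands have mean $1/2$ and variance $5/4$. By renewal theory, the passage time has mean $\sim2\rho$ and variance $\sim10\rho$ as $\rho\to\infty$. ∎

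## 3 Practical utilization

### 3.1 Optimal values and bounded multipliers

Let the $U_i$ be points and half-lines $(-\infty,b_i]$, and let $f:\mathcal X\to[0,1]$ be Borel. Write $\xi_m$ for the value of (1) with the first $m$ constraints. The corresponding random primal with bounded multipliers is

$$
\xi_m^\Lambda=\inf_{x\in\mathcal X,\ Ax=\mathbf a}\ \ \max_{y\ge0,\ \|y\|\le\Lambda/\sqrt m}\big(f(x)+y^T(Bx-\mathbf b)\big).
$$

Clearly $\xi_m^\Lambda\le\xi_m$. Boundedness of the optimizing quantities is a standing assumption in [1]. For the multipliers of the inequalities, the next corollary shows that it costs only a small fraction of the constraints.

**Corollary 1.** *Let $0<\eta<1/2$, $m'=\lfloor(1-2\eta)m\rfloor$ and $\Lambda\ge C\eta^{-3/2}\log^{q/2}(e+1/\eta)$. For every $v\le1$,*

$$
\min\big\{\mathbb P(\xi_m^\Lambda<v),\ \mathbb P(\xi_{m'}\ge v)\big\}\le C\exp\big(-c(\eta^2m)^{1/q}\big).
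$$

*Proof.* We may assume that $\{f<v\}$ is nonempty. Let $\delta$ be its threshold.

Suppose $m\ge(1+\eta)\delta$. On the event of Theorem 2, each point of this set satisfying $Ax=\mathbf a$ pays a penalty of at least $1$. This bounds the first probability.

Otherwise $\delta-m'\ge\eta m$, and (6) bounds the second. ∎

In this sense the quantiles of $\xi_m^\Lambda$ lie between those of $\xi_{m'}$ and $\xi_m$.

### 3.2 Binary and spherical perceptrons

Let $\mu$ be uniform on the cube $\{\pm n^{-1/2}\}^n$ or on the unit sphere. We use the following results of [14, 15]. For every $\alpha>0$, the pressure

$$
P_n(\alpha,\varphi)=\frac1n\log\int\exp\Big(\sum_{i\le\alpha n}\varphi(g_i^Tx)\Big)\,\mu(dx)
$$

converges in probability to a constant $\mathcal P(\alpha,\varphi)$, given there by a variational formula. This holds for bounded Borel $\varphi$ on the cube, and for bounded continuous $\varphi$ on the sphere.

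**Corollary 2.** *Let all $U_i=U$, and consider either of the following models.*

- *Binary: $\mathcal X$ is the cube, $U$ is any Borel set of positive measure that is not dense, and $\chi=\mathbf 1_{U^c}$.*
- *Spherical: $\mathcal X$ is the sphere, $U\ne\mathbb R$ is a nonempty finite union of nondegenerate closed intervals, and $\chi=\min\{1,\operatorname{dist}(\cdot,U)\}$.*

*Then $e(\alpha)=-\lim_{\beta\to\infty}\beta^{-1}\mathcal P(\alpha,-\beta\chi)$ exists. The exact capacity satisfies $\operatorname{Var}T=O(n)$, and*

$$
\frac Tn\longrightarrow\alpha_c:=\inf\{\alpha>0:e(\alpha)>0\}\qquad\text{in }L^2 .
$$

*In particular, this holds for $U=[\kappa,\infty)$ at every margin $\kappa\in\mathbb R$.*

*Proof.* For $K$ large, $U$ is thick, and in the spherical case it is solid. Lemma 1 gives $\delta=O(n)$, so Theorem 1 gives the variance bound.

Let $e_n(\alpha)=\frac1n\min_x\sum_{i\le\alpha n}\chi(g_i^Tx)$. For $\beta\ge2$, with high probability,

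$$
-\beta e_n(\alpha)-C_\alpha\log\beta\le P_n(\alpha,-\beta\chi)\le-\beta e_n(\alpha).
$$

On the cube this holds because each point has mass $2^{-n}$. On the sphere, the sum is $C_\alpha n$-Lipschitz in $x$ with high probability, and a cap of radius $1/\beta$ has mass at least $(c/\beta)^n$. It follows that $e(\alpha)$ exists and that $e_n(\alpha)\to e(\alpha)$ in probability.

If $\alpha>\liminf\delta/n$, then Theorem 2 along a subsequence gives $e(\alpha)>0$. If $\alpha<\limsup\delta/n$, then Theorem 1 along a subsequence gives $e(\alpha)=0$. Both limits therefore equal $\alpha_c$. ∎

### 3.3 Margins and discrepancy

**Corollary 3.** *Let $\mathcal M$ be one of the following.*

- *The margin $\inf_{x\in\mathcal X}\max_{i\le m}g_i^Tx$, with a median $\kappa\in[-K,K]$. Here $q=1$.*
- *The discrepancy $\inf_{x\in\mathcal X}\max_{i\le m}|g_i^Tx|$, with a median $\kappa\in[1/K,K]$. Here $q=5$.*

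*Then, for $0<s\le c$,*

$$
\mathbb P(|\mathcal M-\kappa|>s)\le C\exp\big(-c(s^2m)^{1/q}\big).
$$

*Proof.* Take $U=(-\infty,\kappa]$ or $U=[-\kappa,\kappa]$. After enlarging $K$, the sets $U^s$ with $|s|\le c$ are solid. Lemma 7, applied to $U$ and to $U^{-s}$, shows that $\log(\delta(s)/\delta)$ and $\log(\delta/\delta(-s))$ lie in $[cs,Cs]$.

By the definition of a median, each of the events $T(s)>m$ and $T(-s)\le m$ has probability at least $1/2$. Apply Chebyshev's inequality and let $s\downarrow0$. This gives $|m-\delta|\le C\sqrt\delta$, and hence $|m-\delta|\le C\sqrt m$.

We may assume that $s\sqrt m$ exceeds a large constant. Then $\delta(s)-m\ge csm$ and $m-\delta(-s)\ge csm$. The event $\mathcal M>\kappa+s$ implies $T(s)\le m$, and $\mathcal M<\kappa-s$ implies $T(-s)>m$. Theorem 1 bounds both. ∎

## 4 Summary of the hard-constraint formalism

For inequalities over an arbitrary set, an exact capacity is obtained in three steps.

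1. Form the random primal (2), or the minimal number of violated constraints.
2. Evaluate it to leading order, by a random dual or any other rigorous method.
3. Find the load at which it becomes positive. By Theorems 1 and 2, this load is the capacity.

Only the second step requires information about $\mathcal X$.

### 4.1 Connection with non-lifted RDT

Non-lifted RDT bounds the capacity from above through the Gaussian width. For inequalities, lifting can improve this bound by at most a constant factor.

**Corollary 4.** *If all $U_i=(-\infty,b_i]$, then $c\,(1+w(\mathcal X)^2)\le\delta\le C(1+w(\mathcal X)^2)$.*

*Proof.* The upper bound follows from Lemma 1. For the lower bound, take $m=\lceil2\delta+C\rceil$. By Theorem 2, with probability at least $1/2$ every point violates at least $cm$ constraints.

Let $\bar g=\frac1m\sum_{i\le m}g_i$. Let $x$ minimize $\bar g^Tx$ over a fixed finite subset of width at least $w(\mathcal X)/2$. Since $g_i-\bar g$ is independent of $\bar g$, each $g_i^Tx$ has mean at most $-w(\mathcal X)/(2\sqrt m)$ and variance at most $2$. Some $i$ has $\mathbb P(g_i^Tx>-K)\ge c/2$. Chebyshev's inequality gives $w(\mathcal X)\le C\sqrt m$, and $m\le C\delta$ because $\delta\ge1$. ∎

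### 4.2 Limits of the formalism

Theorem 2 allows equalities to be discarded but not widened, and this restriction is necessary. A fine finite net of the sphere nearly satisfies $n-1$ homogeneous equalities, yet almost surely satisfies none of them exactly.

Gaussianity also cannot be dropped in this generality. Take independent random signs as entries, the constraints $Bx\le0$, and

$$
\mathcal X=\Big\{\tfrac1k(e_1+\dots+e_k)+\big(1-\tfrac1k\big)e_j:\ k<j\le n\Big\}.
$$

As $n\to\infty$, the program stays feasible until some row begins with $k$ ones. In the limit $T$ is geometric with mean $2^k$, so there is no sharp transition.

## 5 Conclusion

Gaussian linear constraints over an arbitrary set lose feasibility within a square-root window. For inequalities, they do so at the point where the leading order of the random primal leaves zero. Every rigorous evaluation of that leading order is therefore a theorem about exact capacity, as the binary and spherical perceptrons illustrate. For homogeneous inequalities, no nonconvex set has an asymptotically larger variance than a narrow circular cone with the same threshold.

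We have not determined the best variance constant at nonzero margins, nor whether $q=1$ holds for all regular constraints.
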